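# A tower bound for branch-free Lagrangian decomposition of multiscenario nonconvex mixed-integer nonlinear programs with a minimal cut pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of deleting Lagrangian cuts when multiscenario nonconvex mixed-integer nonlinear programs are solved without branching. The joint decomposition method of Ogbe and Li returns linear cuts on the $n$ linking variables to the scenario subproblems, and closes the remaining gap with a large master problem. We remove the master problem and limit the number of stored cuts. With $n$ cuts, the fewest that can work, the worst-case number of iterations is a tower of exponentials of height exactly $n-1$. For fixed $n$ and tolerance $\epsilon$, the top of the tower is $\Theta(1/\epsilon)$. The lower bound holds for every rule for choosing multipliers and for selecting or aggregating cuts. It also holds for methods that keep any number of cuts binding at one point. At a fixed tolerance it is non-elementary in $n$, already for a quadratic problem with two scenarios. One additional cut reduces the height to at most $\lceil (n-1)/2\rceil$, and $2n-2$ cuts give a single exponential.

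## 1 Introduction

Deterministic global optimization of nonconvex mixed-integer nonlinear programs (MINLPs) usually combines branching with domain reduction [1]. Domain reduction discards points that cannot improve the incumbent, and this tightens the relaxations built on the remaining points [2]. It is particularly useful for multiscenario problems of the form

$$
\min_{x,u_1,\dots,u_s}\ \sum_{\omega=1}^s c_\omega^Tu_\omega
\quad\text{s.t.}\quad x=H_\omega u_\omega,\ \ u_\omega\in U_\omega\ \ (\omega=1,\dots,s),\quad x\in X. \tag{P}
$$

Here $x\in\mathbb R^n$ contains the linking variables, and the possibly nonconvex set $U_\omega$ contains all constraints of scenario $\omega$.

Lagrangian decomposition separates (P) by scenario but leaves a duality gap. Carøe and Schultz [3] and Karuppiah and Grossmann [4] closed the gap by branching on $x$. For binary $x$, Ahmed [5] cut evaluated points out of the subproblems, and Cifuentes et al. [6] dualized redundant constraints. For general $x$, branching can be avoided with nonlinear cuts [7] or nonlinear multiplier terms [8]. Van der Laan and Romeijnders [9] obtained convergence with linear cuts by returning earlier cuts to the subproblems. Bienstock et al. [10] showed that repeatedly cutting off small neighborhoods of extreme points also converges. These convergence arguments let the cuts or the multiplier terms accumulate.

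Cut deletion has a long history in convex optimization. Topkis [11] and Eaves and Zangwill [12] gave conditions under which nonbinding cuts can be dropped, and aggregation permits methods with very few cuts [13, 14]. Galesi et al. [15] showed that a constant number of stored inequalities suffices for cutting plane refutations of Boolean formulas. These results do not give the cost of a small pool for nonconvex problems in continuous variables.

The joint decomposition (JD) method of Ogbe and Li [16] raises this question directly. JD sums the Lagrangian cuts of all scenarios into one inequality in $x$ and adds it to the Lagrangian subproblems. Its convergence proof rests on a nonconvex master problem, whose variables grow with the scenarios and whose constraints grow with the iterations. Ogbe and Li identify this growth as the bottleneck, and they note that domain reduction can sometimes make the master problem unnecessary. We therefore ask: *if the master problem is removed and only $m$ of the summed cuts are stored, how many iterations are needed?*

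Write $\mathrm{tow}_0(a)=a$ and $\mathrm{tow}_{j+1}(a)=\exp(\mathrm{tow}_j(a))$. A dimension count shows that $m\ge n$ is necessary. The goal of this paper is to determine the complexity at $m=n$, which is

$$\mathrm{tow}_{n-1}\big(\Theta(1/\epsilon)\big)$$

for fixed $n$ and a fixed Lipschitz constant. For $n\le m\le 2n-2$, we show that height $\lceil (n-1)/(m-n+1)\rceil$ suffices. To the best of our knowledge, no non-elementary lower bound was previously known for cut deletion in a decomposition method.

Section 2 defines the methods considered. Section 3 proves the upper bounds, and Section 4 proves a geometric lower bound. Section 5 applies that bound to two explicit problems, and Section 6 concludes.

## 2 Problem reformulation and Lagrangian domain reduction

Fixing $x$ in (P) gives the primal subproblems

$$\phi_\omega(x)=\min\{c_\omega^Tu_\omega:\ H_\omega u_\omega=x,\ u_\omega\in U_\omega\}. \tag{PP}$$

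Problem (P) is then the minimization of $F=\sum_\omega\phi_\omega$ over $X$. We make two assumptions.

**Assumption 1.** We have $n\ge2$. The sets $X\subseteq B=[0,1]^n$ and $U_\omega$ are nonempty and compact, and $H_\omega U_\omega=X$.

**Assumption 2.** Each $\phi_\omega$ is $L_\omega$-Lipschitz on $X$ in the maximum norm. The tolerance satisfies $0<\epsilon\le L$, where $L=\sum_\omega L_\omega$.

Assumption 1 says that every scenario carries a copy of the constraint $x\in X$ and is feasible for every such $x$. Both $X$ and $U_\omega$ may involve integer variables.

### 2.1 Domain cuts

Let $D\subseteq B$ be a polytope, and let $UBD$ be the objective value of the incumbent. For multipliers $\pi_\omega$, the Lagrangian subproblems on $D$ are

$$\beta_\omega=\min\{\phi_\omega(x)-\pi_\omega^Tx:\ x\in X\cap D\}. \tag{LS}$$

Each of them involves one scenario. Together they give the *domain cut*

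$$\sum_{\omega=1}^s(\beta_\omega+\pi_\omega^Tx)\le UBD-\epsilon. \tag{1}$$

This is constraint $(*)$ of [16], with the tolerance moved into the right-hand side. If $X\cap D=\emptyset$, the cut is infeasible. Let $\mathcal L(D)$ be the set of points of $D$ that satisfy (1) for all choices of multipliers.

### 2.2 Methods with a bounded cut pool

A *domain reduction method* generates polytopes $D_0=B,D_1,\dots$ such that

$$D_{t+1}\supseteq\mathcal L(D_t). \tag{2}$$

Each $D_t$ is the intersection of $B$ with a *pool* of linear inequalities. The method may update the incumbent at any time, and it terminates when $D_T=\emptyset$. It is an *$m$-cut method* if every pool has at most $m$ inequalities. The bounds defining $B$ are not counted.

A point of $X$ whose objective value is at least $\epsilon$ below the final $UBD$ belongs to every $D_t$. Termination therefore certifies that the incumbent is $\epsilon$-optimal.

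**Remark 1.** In one iteration, (2) allows any number of cuts to be generated and then deleted or aggregated. The set $\mathcal L(D)$ is a sublevel set of the sum of the convex envelopes of the $\phi_\omega$ over $X\cap D$. Hence (2) also covers bound tightening over scenario-wise convex relaxations, with each retained bound counted as a cut.

## 3 The bounded-pool decomposition method

### 3.1 Removing a small cap

For an affine function $g$, the set $\{x\in D:g(x)<0\}$ is called a *cap* of $D$. If the cap is nonempty, we normalize it by setting

$$f=1+g/|\min_Dg|. \tag{3}$$

Then $\min_Df=0$ and the cap is $D\cap\{f<1\}$. For $\theta\ge1$, convexity shows that $D\cap\{f<\theta\}$ lies in the copy of the cap enlarged by the factor $\theta$ about a minimizer of $f$.

**Proposition 1.** *Suppose the cap $D\cap\{g<0\}$ has diameter at most $\epsilon/(2L)$ in the maximum norm. Then one minimization over $X\cap D$, and one solution of (PP) and (LS) per scenario, give a domain cut that implies $g\ge0$ on $D$.*

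*Proof.* We may assume that the cap and $X\cap D$ are nonempty. Let $\bar x$ minimize the function $f$ in (3) over $X\cap D$. Solve (PP) at $\bar x$ and update the incumbent, so that $UBD\le F(\bar x)$.

For $x\in X\cap D$, both $x$ and $\bar x$ lie in $D\cap\{f<1+f(x)\}$. Therefore

$$\phi_\omega(x)\ge\phi_\omega(\bar x)-\frac{L_\omega\epsilon}{2L}(1+f(x)).$$

Choose $\pi_\omega$ to be the gradient of the right-hand side. Then (1) implies

$$F(\bar x)-\frac\epsilon2(1+f(x))\le F(\bar x)-\epsilon,$$

which is $f(x)\ge1$. ∎

### 3.2 Nested sweeps

A *derivation* of an inequality from $D$ with $q$ *slots* is a list of steps $(E_i,g_i)$, $i=1,\dots,T$, with the following properties:

- $E_1=D$, and each $E_i$ is the intersection of $D$ with at most $q$ halfspaces.
- Each $g_i$ is affine, and $E_i\cap\{g_i\ge0\}\subseteq E_{i+1}$ for $i<T$.
- The inequality holds on $E_T\cap\{g_T\ge0\}$.

The caps of the derivation are the sets $E_i\cap\{g_i<0\}$. If each step is replaced by a derivation of $g_i\ge0$ from $E_i$ with $q'$ slots, the result is a derivation with $q+q'$ slots.

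In this section, put $\delta=\epsilon/(6L)$ and

$$\mu_0=1,\qquad R_j=\lceil4\mu_j/\delta\rceil,\qquad\mu_{j+1}=2^{R_j}.$$

Table 1 gives two procedures. Both take an affine function $f\ge0$ on the current domain, a number $\gamma>0$, and a set $J$ of coordinates. Recursion over blocks of coordinates was used to save memory in convex optimization by Blanchard et al. [17].

**Table 1.** The sweep and push procedures

| Step | Operation |
|---|---|
| | **Sweep$(f,\gamma,J)$** |
| (1.a) | If $J=\emptyset$, make one step with $g=f-\gamma$ and return. |
| (1.b) | Choose $i\in J$. Set $j=\lvert J\rvert-1$, $\alpha=\gamma$, $a=0$. Store $f+\alpha(x_i-a)\ge0$. |
| (1.c) | Call Sweep$\big(f+\frac\alpha2(x_i-a),\ \alpha\delta/4,\ J\setminus\{i\}\big)$. |
| (1.d) | Halve $\alpha$, increase $a$ by $\delta/(2\mu_j)$, and overwrite the stored cut accordingly. |
| (1.e) | Return after $R_j$ executions of (1.c) and (1.d). |
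| | **Push$(f,\gamma,J,b)$**, where $b>0$ |
| (2.a) | Set $b'=0$ and store $f\ge b'$. |
| (2.b) | While $b'<b$, call Sweep$(f-b',\gamma,J)$, increase $b'$ by $\gamma/\mu_{\lvert J\rvert}$, and overwrite the stored cut. |

**Proposition 2.** *Sweep derives $f\ge\gamma/\mu_{|J|}$ with $|J|$ slots in at most $\mu_{|J|}$ steps. Its caps lie in $\{f\le\gamma\}$ and have width at most $\delta$ in every coordinate of $J$.*

*Proof.* The case $J=\emptyset$ is immediate. Let $|J|=j+1$ and use induction. The first stored cut is redundant, because $f\ge0$ and $x_i\ge0$.

The function $f'=f+\frac\alpha2(x_i-a)$ is the average of the nonnegative functions $f$ and $f+\alpha(x_i-a)$. Hence

$$f'\ge\frac\alpha2|x_i-a|,\qquad f'\ge\frac f2.$$

The caps in (1.c) lie in $\{f'\le\alpha\delta/4\}$. They therefore satisfy $|x_i-a|\le\delta/2$ and $f\le\gamma$. The call derives $f'\ge\alpha\delta/(4\mu_j)$, which is the cut stored in (1.d).

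At the end, $a\ge2$ and $\alpha=\gamma/\mu_{j+1}$. Since $x_i\le1$, the last cut implies $f\ge\alpha$. The number of steps is at most $R_j\mu_j\le R_j^2/4\le\mu_{j+1}$. ∎

**Proposition 3.** *Push derives $f\ge b$ with $|J|+1$ slots in at most $\lceil b\mu_{|J|}/\gamma\rceil\mu_{|J|}$ steps. Each cap has width at most $\delta$ in every coordinate of $J$, and lies in a slab $\{b'\le f\le b'+\gamma\}$ with $b'<b$.*

*Proof.* Apply Proposition 2 to each call in (2.b). ∎

### 3.3 The complete algorithm

**Theorem 1.** *Let $n\le m\le2n-2$, $k=m-n+1$ and $h=\lceil(n-1)/k\rceil$. There is an $m$-cut method, generating one domain cut per iteration, that returns an $\epsilon$-optimal solution of (P) within*

$$n^{k-1}\,\mathrm{tow}_h(30L/\epsilon)^{2k}$$

*iterations. For $m=n$, this is at most $\mathrm{tow}_{n-1}(60L/\epsilon)$.*

*Proof.* Partition $\{1,\dots,n-1\}$ into blocks $J_1,\dots,J_k$ of size at most $h$. Start from $B$ with Push$(x_n,\delta,J_1,2)$. This derives the infeasible inequality $x_n\ge2$. Its caps have width at most $\delta$ in the coordinates $J_1\cup\{n\}$.

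For $l=2,\dots,k$, replace each step that has a nonempty cap by Push$(f,1/n,J_l,1)$, with $f$ given by (3). The new caps have width at most $\delta$ in the coordinates of $J_l$. They lie in $\{f<1+1/n\}$, so the other widths grow by a factor of at most $1+1/n$.

The final derivation uses $\sum_l(|J_l|+1)=m$ slots. Its caps have diameter at most $(1+1/n)^n\delta\le\epsilon/(2L)$, so Proposition 1 implements each step as one iteration.

Put $A=5/\delta=30L/\epsilon$. We have $R_j\le A\mu_j$, and $a2^a\le\exp(a)$ for $a\ge30$. Induction gives $A\mu_j\le\mathrm{tow}_j(A)$. The number of steps is at most $A\mu_h^2(n\mu_h^2)^{k-1}$, which proves the first bound. The second follows from $\mathrm{tow}_h(A)^2\le\mathrm{tow}_h(2A)$ for $h\ge1$. ∎

**Remark 2.** The bound depends on the scenarios only through $L$. No subproblem grows with $s$ or with the iteration count.

## 4 Limits of the smallest cut pool

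A pool of $n$ independent cuts describes a cone. We follow the apex of this cone as it enters and leaves a central ball. One visit, however long, can remove only an exponentially thin tube near the center. Viewed along the tubes, the visits form a process of the same kind in one dimension less. Repeating this reduction gives the tower.

In this section $|\cdot|$ is the Euclidean norm, and the symbols of Section 3 are reused with new meanings.

### 4.1 Dilation sequences

The reduction does not preserve cones, but it preserves the following weaker property. Let $W=\{x\in\mathbb R^d:|x|\le20\}$. Fix $\delta>0$, $0<\kappa\le1/4$ and $\Theta\ge20(1+\kappa)$.

A *dilation sequence* of length $T$ consists of compact convex sets $D_0,\dots,D_T\subseteq W$ and *apexes* $v_0,\dots,v_{T-1}\in\mathbb R^d$. We require that $D_0=W$, that $0\notin D_T$, and that

$$
\left.\begin{array}{l}x\in D_t,\quad 1-\kappa\le\tau\le\Theta,\\ y=v_t+\tau(x-v_t)\in W,\quad|y-v_t|\ge\delta\end{array}\right\}\ \Longrightarrow\ y\in D_{t+1}. \tag{4}
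$$

We associate with the sequence the numbers

$$\ell=\frac\delta\kappa+\sqrt{\frac\delta\Theta},\qquad N=\frac\kappa\ell,$$

and call $N$ its *resolution*. Taking $\tau=1$ in (4) shows that a segment of $D_t$ remains in $D_{t+1}$ if both endpoints are at distance at least $\delta$ from $v_t$.

To measure the spread of two vectors we use

$$Q(p,p')=|p||p'|-p^Tp'=\tfrac12|p||p'|\,|\hat p-\hat p'|^2,\qquad\hat p=p/|p|.$$

The next proposition is a discrete form of a known fact: the motion of a trailing rod acts on its direction by a Möbius transformation (Foote [18], Levi and Tabachnikov [19]).

**Proposition 4.** *For $w\in\mathbb R^d$ and $\lambda_0>0$, there is a map $M$ on nonzero vectors such that $Q(Mp,Mp')=Q(p,p')$ and*

$$Mp=p-\frac{|p|}{\lambda(p)}\,w,\qquad\lambda_0\le\lambda(p)\le\lambda_0+|w|.$$

*Proof.* Assume $w\ne0$, and put $\beta=\ln(1+|w|/\lambda_0)$. The quantity $Q(p,p')$ is the Lorentz product of the null vectors $(|p|,p)$ and $(|p'|,p')$. A Lorentz boost preserves this product and the future null cone. The spatial part of the boost with parameter $\beta$ along $\hat w$ is

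$$Mp=p-|p|\big(\sinh\beta-(\cosh\beta-1)\hat p^T\hat w\big)\hat w.$$

The factor in parentheses lies between $1-\exp(-\beta)=|w|/(\lambda_0+|w|)$ and $\exp(\beta)-1=|w|/\lambda_0$. ∎

### 4.2 Confined apexes

The following estimate does not depend on the number of iterations.

**Proposition 5.** *In a dilation sequence, suppose $|v_t|\le1$ for $t_0\le t<t_1$. Let $|y|\le1/2$ and $0<r\le1/2$. Let $e$ be a unit vector, and let $u\perp e$ satisfy*

$$\frac{60}r\exp\Big(-\frac r{3200\,\ell}\Big)<|u|\le1. \tag{5}$$

*If $D_{t_0}$ contains the rectangle $\{y+\xi e+\mu u:-r\le\xi\le8,\ |\mu|\le1\}$, then $y\in D_{t_1}$.*

*Proof.* Put $\rho=4\ell$ and $\alpha=\delta/\ell\le\kappa$. Condition (5) implies $\rho\le r/800$.

*Step 1: an auxiliary cone.* Set $z_{t_0}=y-re$ and $z_{t+1}=z_t+w_t$, where

$$w_t=\begin{cases}\alpha(v_t-z_t)&\text{if }|v_t-z_t|<\rho+\delta,\\0&\text{otherwise.}\end{cases}$$

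Then $|z_t|\le1$ and $|w_t|\le2\alpha\rho$. Let $K_t$ consist of the nonnegative multiples of those unit vectors $\hat p$ for which $z_t+[\rho,6]\hat p\subseteq D_t$. This cone is closed. We claim that

$$p\in K_t,\quad6\rho\le|p|\le5\quad\Longrightarrow\quad p-w_t\in K_{t+1}. \tag{6}$$

If $|v_t-z_t|\ge\rho+\delta$, both endpoints of $z_t+[\rho,6]\hat p$ are retained, and (6) follows.

Otherwise put $\lambda=|p|$, and consider the point $z_{t+1}+\mu(p-w_t)$ with $\mu>0$. Its distance from $z_{t+1}$ is $\zeta=\mu|p-w_t|$. The point equals $v_t+\tau(z_t+\xi\hat p-v_t)$, where

$$\tau=1-\alpha+\alpha\mu,\qquad\xi=\mu\lambda/\tau.$$

The number $\xi$ increases with $\mu$. Also $\zeta/\xi=((1-\alpha)|p-w_t|+\alpha\zeta)/\lambda$, so

$$\Big|\frac\zeta\xi-\Big(1-\alpha+\frac{\alpha\zeta}\lambda\Big)\Big|\le\frac{2\alpha\rho}\lambda.$$

At $\zeta=\rho-2\delta=\rho(1-\alpha/2)$, this gives $\zeta/\xi\le1-\alpha/2$, so $\xi\ge\rho$. At $\zeta=6$, it gives $\xi\le6$. Between these values, $|p-w_t|\ge4\rho$ implies

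$$1-\kappa\le\tau\le1+\frac{6\alpha}{4\rho}=1+\frac{3\delta}{8\ell^2}\le\Theta.$$

By (4), $D_{t+1}$ contains the points with $\rho-2\delta\le\zeta\le6$, except possibly for an open interval of length at most $2\delta$. This interval does not contain $\zeta=6$. Convexity now gives (6).

*Step 2: a separating function.* Suppose $y\notin D_{t_1}$. Points of norm at least 2 are never removed between $t_0$ and $t_1$. In particular $D_{t_1}$ is nonempty, so there is an affine function $f$ with $f(y)<0$ and $f>0$ on $D_{t_1}$. Consequently,

$$f(z_t+3\hat p)>0\qquad\text{for all }p\in K_t\setminus\{0\},\quad t_0\le t\le t_1. \tag{7}$$

Define

$$\Delta_t=-f(z_t),\qquad A_t=\{p\in K_t:f(z_t+p)\le0\}.$$

When $\Delta_t>0$, (7) shows that $A_t$ is a compact set of vectors of length at most 3. In that case put

$$a_t=\max_{p\in A_t}|p|,\qquad q_t=\max_{p,p'\in A_t}Q(p,p')\le18.$$

Let $y^*=z_{t_0}+3e$. Since $f(y)<0<f(y^*)$, we have $\Delta_{t_0}>0$. Scale $f$ so that $\Delta_{t_0}=1$. Then $f(y^*)<3/r-1$.

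We always have $1\le|y^*-z_t|\le5$, so (6) keeps $y^*-z_t$ in $K_t$. The zero of $f$ on the segment $[z_t,y^*]$ shows that

$$\Delta_t\ge\frac12\quad\Longrightarrow\quad a_t\ge\frac{\Delta_t}{\Delta_t+f(y^*)}\ge\frac r6. \tag{8}$$

If $\Delta_{t_1}\ge1/2$, then (8) and $r/6\ge\rho$ would give a point of $D_{t_1}$ with $f\le0$. Hence there is a first time $t^*\le t_1$ with $\Delta_{t^*}<1/2$.

The set $A_{t_0}$ contains $re$ and at least one of $r(e\pm u/8)$. Therefore

$$q_{t_0}\ge r^2\big(\sqrt{1+|u|^2/64}-1\big)\ge r^2|u|^2/200. \tag{9}$$

*Step 3: growth of $q_t$.* Let $t_0\le t<t^*$, and assume inductively that $q_t>0$.

First suppose $\Delta_{t+1}\ge\Delta_t$. Apply Proposition 4 with $w=w_t$ and $\lambda_0=3$. For nonzero $p\in A_t$, (6) applied to $\lambda(p)\hat p$ gives $Mp\in K_{t+1}$. Moreover,

$$z_{t+1}+Mp=z_t+p+\big(1-|p|/\lambda(p)\big)w_t.$$

The coefficient of $w_t$ is nonnegative and $\nabla f^Tw_t\le0$, so $Mp\in A_{t+1}$. Thus $q_{t+1}\ge q_t$.

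Now suppose $\Delta_{t+1}=(1-\gamma_t)\Delta_t$ with $\gamma_t>0$. Let $p^*$ be a longest vector of $A_t$. By (6), the point $z_t+6\rho\hat p^*$ lies on a ray of $z_{t+1}+K_{t+1}$, at distance less than 3 from $z_{t+1}$. The value of $f$ there is $-\Delta_t(1-6\rho/a_t)<0$. By (7), $f$ increases along this ray. Therefore

$$\gamma_t\le6\rho/a_t<1/2,$$

and in particular $\Delta_{t+1}>0$.

Apply Proposition 4 with $w=w_t$ and $\lambda_0=6\rho$, so that $\lambda(p)\le8\rho$. For nonzero $p\in A_t$, we have $Mp\in K_{t+1}$ and

$$\nabla f^TMp\le\Delta_t\Big(1-\frac{\gamma_t|p|}{8\rho}\Big).$$

It follows that

$$(1-\gamma_t)\exp\Big(\frac{\gamma_t|p|}{8\rho}\Big)Mp\in A_{t+1}. \tag{10}$$

Let $p,p'$ attain $q_t$. The triangle inequality for $\hat p,\hat p^*,\hat p'$ gives

$$\sqrt{q_t}\le\sqrt{\frac{|p'|}{a_t}Q(p,p^*)}+\sqrt{\frac{|p|}{a_t}Q(p^*,p')}.$$

Both values of $Q$ on the right are at most $q_t$. Hence $\sqrt{|p|}+\sqrt{|p'|}\ge\sqrt{a_t}$, and so $|p|+|p'|\ge a_t/2\ge r/12$. Using (10) and $(1-\gamma_t)^2\ge\exp(-4\gamma_t)$, we obtain

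$$q_{t+1}\ge q_t\exp\Big(\gamma_t\Big(\frac r{96\rho}-4\Big)\Big)\ge q_t\exp\Big(\frac{\gamma_tr}{200\rho}\Big).$$

Since $\Delta_{t^*}<1/2$, the numbers $\gamma_t$ sum to at least $1/2$. Together with (9), this gives

$$18\ge q_{t^*}\ge\frac{r^2|u|^2}{200}\exp\Big(\frac r{400\rho}\Big),$$

which contradicts (5). ∎

### 4.3 Reduction of the dimension

From now on, assume $N\ge10^5$ and put

$$r=\frac\kappa{400},\qquad r_0=\frac r{200},\qquad\eta=\frac{200}{r^2}\exp\Big(-\frac r{12800\,\ell}\Big).$$

Then $\delta\le\kappa^2/N\le r_0$. Let $W_0=\{x:|x|\le r_0\}$. For a line $\Lambda$, let $\Pi_\Lambda(x)$ be $x$ minus its nearest point on $\Lambda$. This map is affine and vanishes on $\Lambda$.

**Proposition 6.** *Suppose $a<a'$, $|v_a|>1$, and $|v_t|\le1$ for $a<t<a'$. Then one of the following holds.*

*(a) $D_a\cap W_0\subseteq D_{a'}$.*

*(b) We have $a'\ge a+2$, and there is a line $\Lambda$ with the following property. If $x\in D_a\cap W_0$ and $y\in W_0$ satisfy*

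$$\Pi_\Lambda(y)=\tau'\,\Pi_\Lambda(x),\qquad1-\frac\kappa2\le\tau'\le20\Big(1+\frac\kappa2\Big),\qquad|\Pi_\Lambda(y)|\ge\eta,$$

*then $y\in D_{a'}$.*

*Proof.* If $|v_t|>r$ for all $a<t<a'$, then (a) holds. Otherwise let $b$ be the first time in this range with $|v_b|\le r$. Let $\Lambda$ be the line through $v_a$ and $v_b$, and take $x,y$ as in (b). We use dilations about these two apexes to build a rectangle around $y$.

Put $e=(x-v_a)/|x-v_a|$. By (4), $D_{a+1}$ contains the segment

$$I=x+[-r+2r_0,\,12]\,e.$$

Its endpoints have norms at most $r-r_0$ and at least 11, respectively. They are therefore retained until time $b$, so $I\subseteq D_b$.

The point $y$ lies in the plane through $\Lambda$ and $x$, so we can write $y=v_b+\tau(x-v_b)+\chi e$. Applying $\Pi_\Lambda$ gives

$$\tau'=\tau+\frac\chi{|x-v_a|}.$$

Since $|\chi|\le(r+r_0)(1+|\tau|)$, we have $|\tau-\tau'|\le2r(1+|\tau|)$. Hence $|\tau|\le24$ and $|\tau-\tau'|\le\kappa/8$.

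Write $x-v_b=u+ge$ with $u\perp e$ and $|g|\le r+r_0$. Consider

$$y'=y+\xi e+\mu u,\qquad-r/3\le\xi\le8,\quad|\mu|\le\kappa/4.$$

Then $y'=v_b+\tau''(x+\xi'e-v_b)$, where

$$\tau''=\tau+\mu\in[1-\kappa,20(1+\kappa)]\subseteq[3/4,25],\qquad\xi'=\frac{g+\xi+(y-x)^Te}{\tau''}-g.$$

We have $\xi'\le12$. Since $\xi+(y-x)^Te\ge-0.35r$, we also have

$$\xi'\ge-(r+r_0)\Big|1-\frac1{\tau''}\Big|-\frac{0.35r}{\tau''}\ge-r+2r_0.$$

For the last inequality, the middle expression is concave in $1/\tau''$, so it suffices to check $\tau''=3/4$ and $\tau''=25$. Thus $x+\xi'e\in I$.

By (4), every such $y'$ with $|y'-v_b|\ge\delta$ lies in $D_{b+1}$. For each $\mu$, this omits a $\xi$-interval of length at most $2\delta\le r/12$, which does not contain $\xi=8$. By convexity, $D_{b+1}$ contains the whole rectangle with $-r/4\le\xi\le8$ and $|\mu|\le\kappa/4$.

Computing the area of the triangle $v_av_bx$ in two ways gives

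$$|u|=|\Pi_\Lambda(x)|\frac{|v_b-v_a|}{|x-v_a|}\ge\frac\eta{50}.$$

The half-width $\kappa|u|/4$ of the rectangle is therefore between $2r\eta$ and 1. Proposition 5, applied from time $b+1$ with $r/4$ in place of $r$, gives $y\in D_{a'}$. ∎

The lines obtained from different visits need not be parallel. The next proof aligns them by rotations.

**Proposition 7.** *There is an absolute constant $c\in(0,1)$ with the following property. Suppose a dilation sequence in dimension $d\ge2$ has length $T$, parameter $\kappa$ and resolution $N\ge10^5$. Then there is a dilation sequence in dimension $d-1$ with length at most $T$, parameter $\kappa/2$ and resolution*

$$N'\ge c\kappa^5\exp(cN).$$

*Proof.* Prepend $D_{-1}=W$ and an apex $v_{-1}$ of norm 2. Rule (4) still holds. Split the sequence at every time $a$ with $|v_a|>1$, and apply Proposition 6 to each part.

Number the parts for which (a) fails by $j=1,\dots,T'$. Then $1\le T'\le T$. Let $\Lambda_j$ be the line of part $j$. Let $E_j$ be the intersection of $W_0$ with the set at the start of that part, and put $E_{T'+1}=D_T\cap W_0$.

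The other parts remove nothing from $W_0$. Hence $E_1=W_0$, and property (b) holds from $E_j$ to $E_{j+1}$.

Choose unit directions $\nu_j$ of the lines so that $\nu_j^T\nu_{j+1}\ge0$. Let $P_j$ be the orthogonal projection onto $\nu_j^\perp$, and let $\bar v_j$ be the point $P_j\Lambda_j$. Define

$$G_j=P_j(E_j)\cap\tfrac12W_0\quad(j\le T'),\qquad G_{T'+1}=E_{T'+1}\cap\nu_{T'}^\perp\cap\tfrac12W_0.$$

These sets are compact and convex. The first is a full $(d-1)$-dimensional ball, and the last omits the origin.

Take $\bar x\in G_j$ and $\tau'$ in the range of (b). Suppose that $\bar y=\bar v_j+\tau'(\bar x-\bar v_j)$ satisfies $|\bar y|\le r_0/2$ and $|\bar y-\bar v_j|\ge\eta$. Property (b) gives

$$\bar y+\xi\nu_j\in E_{j+1}\qquad\text{whenever }|\xi|\le|\bar y|. \tag{11}$$

For $j=T'$, taking $\xi=0$ shows that $\bar y\in G_{T'+1}$.

For $j<T'$, let $O_j$ be the rotation that takes $\nu_j$ to $\nu_{j+1}$ and fixes the orthogonal complement of their span. It is the identity if the two vectors coincide. Otherwise choose coordinates in their plane with

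$$\nu_j=(0,1),\qquad\nu_{j+1}=(-\sin\psi,\cos\psi),\qquad0<\psi\le\pi/2.$$

Let $(\zeta,0)$ be the component of $\bar y$ in this plane. For $\xi=\zeta\tan(\psi/2)$, we have $|\xi|\le|\bar y|$ and $\zeta\cos\psi+\xi\sin\psi=\zeta$. Thus $P_{j+1}(\bar y+\xi\nu_j)=O_j\bar y$. In either case, (11) gives $O_j\bar y\in G_{j+1}$.

Use these rotations to identify all the spaces $\nu_j^\perp$ with $\mathbb R^{d-1}$, and scale by $40/r_0$. The sets $G_j$ and apexes $\bar v_j$ then form a dilation sequence with

$$\kappa'=\kappa/2,\qquad\Theta'=20(1+\kappa'),\qquad\delta'=40\eta/r_0=C_1\kappa^{-3}\exp(-c_1N),$$

where $C_1\ge1$ and $c_1>0$ are absolute constants. Hence $\ell'\le3C_1\kappa^{-4}\exp(-c_1N/2)$, and the bound on $N'=\kappa'/\ell'$ follows. ∎

### 4.4 The tower bound

We say that a sequence of domains has the *midpoint property with radius $\sigma$* if

$$y\pm w\in D_t,\quad|w|\ge\sigma\quad\Longrightarrow\quad y\in D_{t+1}. \tag{12}$$

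**Theorem 2.** *There are absolute constants $c_0,\sigma_0>0$ with the following property. Let $D_0=B,\dots,D_T=\emptyset$ satisfy (12) with $0<\sigma\le\sigma_0$. Suppose each $D_t$, $t<T$, is the intersection of $B$ with a pool that satisfies one of two conditions:*

*(a) The pool has at most $n$ inequalities.*

*(b) All inequalities of the pool hold with equality at a common point.*

*Then $T\ge\mathrm{tow}_{n-1}(c_0/\sigma)$.*

*Proof.* Translate and scale $B$ to $[-40,40]^n$. Then (12) holds with radius $\delta=80\sigma$, and we may assume $\delta\le1/25$.

Suppose the normals of the pool at time $t$ do not span $\mathbb R^n$. Applying (12) in a direction orthogonal to them gives $D_t\cap W\subseteq D_{t+1}$. Delete all such $D_t$ from the sequence.

Each remaining pool with $t<T$ describes a cone with some apex $v_t$. If $y$ is as in (4), the segment of half-length $\delta$ about $y$ on the ray from $v_t$ lies in $D_t$. So (12) retains $y$. The intersections of the remaining sets with $W$ therefore form a dilation sequence with $\kappa=1/4$ and $\Theta=1/\delta$. Its resolution is $N=1/(1600\sigma)$.

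Let $c$ be the constant of Proposition 7, and put $S=cN/2$ and $C_0=\max\{10^5,2/c^2\}$. If $S\ge C_0\kappa^{-5}$, that proposition applies and gives

$$S'\ge\tfrac12c^2\kappa^5\exp(2S)\ge\exp(S)\ge32S\ge C_0(\kappa/2)^{-5}.$$

The condition holds initially if $\sigma_0$ is small enough, so we can apply the proposition $n-1$ times. This gives a one-dimensional dilation sequence of length at most $T$. Its parameters $\delta^*$ and $N^*$ satisfy

$$1/\delta^*\ge N^*\ge\mathrm{tow}_{n-1}\big(c/(3200\sigma)\big).$$

In one dimension, an iteration moves each end of the interval inward by at most $2\delta^*$. Removing the origin from $[-20,20]$ therefore takes at least $1/\delta^*$ iterations. ∎

## 5 Case studies

The case studies show that the midpoint property occurs in simple instances of (P). They are analytical, and the conclusions hold even when the initial incumbent is optimal.

### 5.1 Case study problems

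In both problems $X=B$. We use the fact that $\beta_\omega+\pi_\omega^Tx$ is an affine minorant of $\phi_\omega$ on the current domain $D$.

**Case Study A.** There are two scenarios, with

$$\phi_1(x)=|x|^2,\qquad\phi_2(x)=-|x|^2.$$

Thus $F\equiv0$ and $UBD\ge0$. If $y\pm w\in D$, the two minorants at $y$ are at most $|y|^2$ and $-|y|^2-|w|^2$. Their sum is at most $-|w|^2$, so $y$ satisfies every domain cut when $|w|\ge\sqrt\epsilon$. Every domain reduction method therefore satisfies (12) with $\sigma=\sqrt\epsilon$.

**Case Study B.** Put $\theta=4n\epsilon/L$. There are $2n$ scenarios, with

$$\phi_{i,j}(x)=\frac L{2n}\min_{z\in\mathbb Z}\big|x_i-\theta(z+j/2)\big|,\qquad i=1,\dots,n,\quad j=0,1.$$

Each scenario is a mixed-integer linear program with one integer variable, which can be bounded. The Lipschitz constants sum to $L$. Also $\phi_{i,0}+\phi_{i,1}\equiv\epsilon$, so $F\equiv n\epsilon$.

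Suppose $y\pm w\in D$ and $|w|\ge\sqrt n\,\theta$. Then $|w_i|\ge\theta$ for some $i$. Each of $\phi_{i,0}$ and $\phi_{i,1}$ vanishes somewhere on $[y-w,y]$ and somewhere on $[y,y+w]$. Their minorants are therefore nonpositive at $y$, and the left-hand side of (1) is at most $(n-1)\epsilon\le UBD-\epsilon$. Hence (12) holds with $\sigma=4n^{3/2}\epsilon/L$.

### 5.2 Results and discussion

**Theorem 3.** *Let $c_0$ and $\sigma_0$ be the constants of Theorem 2.*

*(a) If $m<n$ and $\epsilon\le1/4$, no $m$-cut method terminates on Case Study A.*

*(b) If $\epsilon\le\sigma_0^2$, every $n$-cut method needs at least $\mathrm{tow}_{n-1}(c_0/\sqrt\epsilon)$ iterations on Case Study A.*

*(c) If $\epsilon\le\sigma_0L/(4n^{3/2})$, every $n$-cut method needs at least*

$$\mathrm{tow}_{n-1}\Big(\frac{c_0L}{4n^{3/2}\epsilon}\Big)$$

*iterations on Case Study B.*

*Parts (b) and (c) also hold for every domain reduction method whose stored cuts are, at each iteration, binding at a common point.*

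*Proof.* Fewer than $n$ cuts are all constant along some direction. If the center of $B$ lies in $D_t$, it is then the midpoint of a segment of $D_t$ with half-length $1/2$. By (12) it is never removed, which proves (a). The other statements follow from Theorem 2 and the radii found in Section 5.1. ∎

Table 2 combines Theorems 1 and 3.

**Table 2.** Worst-case iterations of the best $m$-cut method, for fixed $n\ge3$ and $L/\epsilon\to\infty$

| Stored cuts $m$ | Iterations |
|---|---|
| $m<n$ | no finite bound |
| $m=n$ | $\mathrm{tow}_{n-1}(\Theta(L/\epsilon))$ |
| $m=n+1$ | at most $\mathrm{tow}_{\lceil(n-1)/2\rceil}(O(L/\epsilon))$ |
| $m=n-1+k$, $1\le k\le n-1$ | at most $\mathrm{tow}_{\lceil(n-1)/k\rceil}(O(L/\epsilon))$ |
| $m=2n-2$ | at most $n^{n-2}\exp(60(n-1)L/\epsilon)$ |

With three linking variables, three cuts require doubly exponentially many iterations, while four cuts give a single exponential. The constants in Theorem 3(b) do not depend on $n$. At one fixed tolerance, the iteration count on the two-scenario quadratic problem therefore eventually exceeds every tower of fixed height in $n$.

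The last statement of Theorem 3 covers the familiar rule of keeping only the cuts that are binding at the current trial point. Neither better multipliers nor more cut generation within an iteration can avoid the tower under that rule.

## 6 Concluding remarks

The summed Lagrangian cuts of joint decomposition can solve Problem (P) without branching or a master problem, using subproblems of bounded size. With the smallest possible pool, the optimal worst-case iteration count is a tower of height $n-1$. A few cuts that need not be binding reduce this height sharply, because they preserve the progress of earlier sweeps.

The results concern worst-case complexity. The constants in the lower bound are very small and have not been optimized. The sweep method is not meant to compete with branching, which needs only $O(L/\epsilon)^n$ boxes under our assumptions. The lower bound does not apply to JD itself, which keeps all cuts and solves a nonconvex master problem.

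For $m>n$ we have proved only upper bounds. We conjecture that the height $\lceil(n-1)/(m-n+1)\rceil$ is optimal throughout $n\le m\le2n-2$. A proof along the present lines would need an analogue of dilation sequences for pools with several vertices.
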